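# Dense Subgraph Partition of Uniform Noise: A Dimension Threshold for Truncated Gaussian Affinity Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dense subgraph partition (DSP) is meant to separate clusters from outliers. We ask what it returns when there are no clusters, and show that the answer depends on the dimension $d$ of the data. The data are Poisson points of fixed intensity $\lambda$ on a growing flat torus, joined with truncated Gaussian weights, and $n$ is their expected number. If $d\le 2$, then for every $\lambda$, with high probability every subgraph of the partition has $o(n)$ vertices. If $d\ge3$ and $\lambda$ exceeds a constant, then with high probability one subgraph contains most of the vertices and all others have $n^{o(1)}$ vertices. The fraction of vertices outside the large subgraph decays faster than any power of $\lambda$. The result for $d\ge3$ also holds for the unweighted random geometric graph. Consequently, the critical $k$-set, on which DSP certifies an exact densest $k$-subgraph, has only gaps of length $o(n)$ in the first case and a gap of linear length in the second.

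**Index Terms**—Dense subgraph partition, random geometric graph, critical $k$-set, balanced loads, phase transition

## 1 Introduction

The dense subgraph partition of Liu, Latecki and Yan [1] decomposes a positive hypergraph into an ordered list of subgraphs. On an affinity graph, the early subgraphs are read as clusters and the late ones as outliers. To interpret such a list, one needs to know what it looks like when the data contain no clusters.

Two observations in [1] bear on this. On sparse networks, DSP produced a very large number of small subgraphs. On dense inputs, the authors warn, the subgraphs become large. This leads to the following question.

(**Q1**) *When the data are uniform noise and the affinity graph is sparse, does DSP keep the noise together or break it apart?*

Here *sparse* means that the mean degree stays fixed as the number of points grows. Keeping the noise together is a strong requirement. A positive fraction of the vertices must receive exactly the same conditional density, although their degrees are random and dense clumps of every size occur.

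Sparsity does not decide (Q1), and a heuristic in the style of Imry and Ma [10] suggests why. At intensity $\lambda$, detaching a region of diameter $r$ cuts weight of order $\lambda^2r^{d-1}$. Random fluctuations reward it by order $\lambda^{3/2}r^{d/2}$. The cost dominates at all scales when $d\ge3$ and $\lambda$ is large, whereas for $d=2$ the two terms have the same order in $r$.

### 1.1 Contributions

We answer (Q1) for Poisson points on a torus and kernels of finite range.

First, for $d\ge3$ and every sufficiently large fixed intensity, DSP has a unique giant subgraph (Theorem 1).

Second, for $d\le2$ and every fixed intensity, it has none, provided that the kernel is non-degenerate (Theorem 2). The truncated Gaussian is non-degenerate.

Third, we deduce the corresponding behavior of the critical $k$-set (Theorem 3).

The first proof never has to locate the conditional density of the giant subgraph. We study the *excess* of a vertex, which is half its degree minus its conditional density. The excess has mean zero by translation invariance, and it is the divergence of a flow that saturates every cut made by DSP. We show that for $d\ge3$ its fluctuations are too weak to saturate a large cut.

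## 2 Related Methods

Three lines of work are relevant.

*Density decompositions.* The first layer of DSP is Fujishige's lexicographically optimal base [2]. It also appears as Hajek's balanced loads [3] and as the locally dense decomposition [4]. Its use for size-constrained problems goes back to [5]. Hajek [6] studied balanced loads on infinite networks and introduced *load percolation*, which is tied to infinite sets of equal load. This is the closest earlier notion to (Q1). Anantharam and Salez [7] proved that the load distribution is continuous under local weak convergence, and characterized it for Galton–Watson limits. Weak convergence cannot distinguish equal loads from nearly equal ones, so it does not produce a giant subgraph.

*Cuts in geometric graphs.* The consistency theorems for Cheeger cuts and bisections [8], [9] concern degrees that grow with $n$. We know of no earlier result on the sizes of the parts of the density decomposition of a geometric graph of constant mean degree.

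*Random field models.* Since
$$w(\mathbf G_S)-t|S|=\sum_{v\in S}\big(\tfrac12\deg v-t\big)-\tfrac12w(S,V\setminus S),$$
the prefixes of DSP are ground states of a ferromagnet in a random field. Order in the lattice random field Ising model for $d\ge3$ is due to Imbrie [11] and to Bricmont and Kupiainen [12]. The short proof of Ding and Zhuang [13], and its extension [14], apply a symmetry to the disorder. No such symmetry is available here. The same points generate the graph and the field, the graph has holes, and the relevant $t$ is unknown.

Section 5 borrows the multiscale viewpoint of [15], [16], dyadic transport as in [17], and the counting used for greedy lattice animals [18]. Section 6 adapts the argument of Aizenman and Wehr [19], with a small shift of the disorder as in [20], [21].

## 3 Basic Definitions

**Positive graph.** Edges have positive weights. Self-loops of nonnegative weight occur only in auxiliary graphs. We write $w(\mathbf G_S)$ for the weight inside $S$, $w(A,B)$ for the weight between disjoint sets, and $\deg v$ for the weighted degree.

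**Layer and piece.** Suppose that $V_1,\dots,V_{i-1}$ have been defined and have union $S$. The *layer* $V_i$ is the largest $U\subseteq V\setminus S$ maximizing the conditional density
$$\rho(\mathbf G_U\mid\mathbf G_S)=\big(w(\mathbf G_{U\cup S})-w(\mathbf G_S)\big)/|U|.$$
These maxima strictly decrease with $i$ [1, Theorem 3]. The disjoint partition of [1] splits each layer into its connected components. We call these components *pieces*. They are the subgraphs that DSP returns.

**Load.** The *load* $\ell(v)$ is the conditional density of the layer containing $v$.

**Kernel.** A *kernel* is an even measurable function $K$ on $\mathbb R^d$ that vanishes outside the unit ball and satisfies $0<w_0\le K\le1$ on it. Put $\nu=\int K$. The kernel is *non-degenerate* if the set $\{x:\sum_{y\in T}K(x-y)=c\}$ is Lebesgue-null for every finite $T$ and every $c>0$.

The truncated Gaussian $e^{-|x|^2/\sigma^2}\mathbf 1_{|x|\le1}$ is non-degenerate. Indeed, each such set lies in finitely many level sets of nonconstant real-analytic functions.

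**Noise graph.** Let $V$ be a Poisson process of intensity $\lambda$ on $(\mathbb R/L\mathbb Z)^d$. Join points $x,y$ at distance at most $1$ by an edge of weight $K(x-y)$. Put $n=\lambda L^d$. *With high probability* (w.h.p.) refers to $L\to\infty$ with $d,K,\lambda$ fixed.

We use the Mecke and perturbation formulas for Poisson processes [22].

## 4 Loads of a Positive Graph

This section is deterministic. Proposition 1 collects standard facts (see [2], [3]), with proofs for completeness.

### 4.1 Allocation and Comparison

For $U\subseteq V$, let $\mathbf G_U^-=\mathbf G_U$. Let $\mathbf G_U^+$ be $\mathbf G_U$ with every edge leaving $U$ turned into a self-loop at its end in $U$. Denote the loads of these graphs by $\ell_U^\pm$.

**Proposition 1.**

(a) *The weight of each edge can be shared between its ends so that every $v$ receives $\ell(v)$ in total, and an edge whose ends have different loads goes entirely to the lower one.*

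(b) *Both $\{\ell>t\}$ and $\{\ell\ge t\}$ maximize $w(\mathbf G_S)-t|S|$.*

(c) *Adding vertices, edges or self-loops decreases no load.*

(d) *If $U\subseteq U'$, then $\ell_U^-\le\ell_{U'}^-\le\ell\le\ell_{U'}^+\le\ell_U^+$ on $U$. Moreover, $\sum_{v\in U}(\ell_U^+-\ell_U^-)(v)=w(U,V\setminus U)$.*

**Proof.** Give each edge to the last layer that it meets. Let $V_i$ have conditional density $\rho_i$. The edges that must go to a set $U\subseteq V_i$ weigh at most $\rho_i|U|$, with equality for $U=V_i$. The max-flow min-cut theorem gives (a).

By (a), $w(\mathbf G_S)\le\sum_S\ell$, with equality for the two sets in (b). This proves (b).

Let $\ell'$ be the loads of a graph $\mathbf G'$ that is either an enlargement of $\mathbf G$ or $\mathbf G_U^+$. Put $A=\{\ell\ge t\}$ and $B=\{\ell'\ge t\}$. Let $T$ consist of the vertices of $A\setminus B$ that belong to $\mathbf G'$. By (a), $\sum_T\ell$ is at most the weight of the edges inside $A$ that meet $T$. In $\mathbf G'$, each such edge lies inside $T\cup B$ or has become a self-loop in $T$, so it goes entirely to $T$. Hence $t|T|\le\sum_T\ell\le\sum_T\ell'$. As $\ell'<t$ on $T$, the set $T$ is empty.

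Thus $\ell\le\ell'$, which gives (c) and the inequalities in (d). The identity in (d) holds because total load equals total weight. □

**Proposition 2.** *Let $\mathbf G$ have no self-loops, and let $J\ge1$. Suppose that at most $N$ vertices lie within $J$ hops of $v$, and that their degrees lie in $[\Delta_1,\Delta_2]$. Then*
$$\tfrac12\Delta_1N^{-1/J}\le\ell(v)\le\tfrac12\Delta_2N^{1/J}.$$

**Proof.** Let $T_i$ be the set of vertices within $i$ hops of $v$ whose load is at least $\ell(v)$. They receive weight only from edges inside $T_{i+1}$. So $\ell(v)|T_i|\le\frac12\Delta_2|T_{i+1}|$ for $i<J$. Multiplying these inequalities gives the upper bound.

For the lower bound, define $T_i$ using loads at most $\ell(v)$. The edges meeting $T_i$ weigh at least $\frac12\Delta_1|T_i|$ and go entirely to $T_{i+1}$. So $\frac12\Delta_1|T_i|\le\ell(v)|T_{i+1}|$, and we multiply again. □

### 4.2 Excess and Closed Sets

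**Definition 1.** *In a graph without self-loops, the **excess** of $v$ is $q(v)=\frac12\deg v-\ell(v)$. A set $S$ is **closed** if $\ell(x)>\ell(y)$ for every edge $xy$ with $x\in S$ and $y\notin S$.*

Let $\theta(x,y)$ be $\frac12w(xy)$ minus the share of $xy$ given to $x$. Then $\theta$ is antisymmetric, $|\theta(x,y)|\le\frac12w(xy)$, and $q(x)=\sum_y\theta(x,y)$. For every function $u$,
$$\sum_vq(v)u(v)=\sum_{xy\in E}\theta(x,y)\big(u(x)-u(y)\big).\tag1$$
In particular, $\sum_vq(v)=0$. Every edge leaving a closed set is *saturated*, meaning that $\theta(x,y)=\frac12w(xy)$.

Any two pieces are separated by a closed union of pieces. Indeed, if $P\subseteq V_i$ and $P'\subseteq V_j$ with $i\le j$, take $V_1\cup\dots\cup V_{i-1}\cup P$.

## 5 A Giant Piece in Dimension Three and Above

**Theorem 1.** *Let $d\ge3$ and let $K$ be any kernel. There are constants $\lambda_0=\lambda_0(d,K)$ and $C_A=C_A(d,K)$ with the following property. For all fixed $\lambda\ge\lambda_0$, $A\ge1$ and $\varepsilon>0$, w.h.p.:*

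1. *one piece of the noise graph contains all but at most $\min\{\frac14,C_A\lambda^{-A}\}\,n$ vertices;*
2. *every other piece has at most $n^\varepsilon$ vertices.*

The proof has four steps. First, we control the excess of single vertices. Second, we bound it at every scale by local random variables. Third, we show that these variables must be large along every cut made by DSP. Finally, we show that this is rare.

In this section, constants depend only on $d$, $K$ and their subscripts. We take $\lambda$ large in terms of $d$ and $K$, and $L$ large in terms of $\lambda$.

### 5.1 Regular Cells

Let $M=\lceil2\sqrt d\,L\rceil$. Divide the torus into cubical *cells* of side $a=L/M$, indexed by $\mathbb Z_M^d$. Then $1/(4\sqrt d)\le a\le1/(2\sqrt d)$, and a cell holds $\mu=\lambda a^d\le\lambda$ points on average.

Distances between cells are measured in the maximum norm, and $N_j(z)$ is the set of cells within distance $j$ of $z$. Two points in the same cell, or in cells sharing a face, are always joined. The ends of any edge lie in cells at distance at most $b=\lceil4\sqrt d\rceil$. Fix
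$$\zeta=\min\Big\{\frac14,\frac{\nu}{8(4b+1)^d}\Big\},\qquad c_1=\frac{w_0\zeta^2}{2(16d)^d(4b+1)^d},\qquad \eta=\min\Big\{\frac1{16},\frac{c_1}{8\nu}\Big\},$$
and put $J=\lceil\sqrt\lambda\rceil$.

**Definition 2.** *A cell $z$ is **regular** if every cell of $N_{(J+1)b}(z)$ holds between $\mu/2$ and $2\mu$ points, and all these points have degree within $\eta\nu\lambda$ of $\nu\lambda$.*

Let $m(z)$ be the number of points in $N_b(z)$, and put
$$I(z)=\mathbf 1_{\{z\text{ irregular}\}}\big(1+m(z)^2/\lambda^2\big).$$

**Proposition 3.** *If $z$ is regular, then $|q(v)|\le2\eta\nu\lambda$ for every point $v$ in $N_b(z)$. Otherwise, $\sum_{v\in z}|q(v)|\le\lambda^2I(z)$. Moreover, $\|I(z)\|_p\le C_p/\lambda$ for all $p\ge1$.*

**Proof.** For regular $z$, apply Proposition 2 with $N\le\lambda^C$. Since $N^{1/J}\to1$ as $\lambda\to\infty$, we get $|\ell(v)-\frac12\nu\lambda|\le\eta\nu\lambda$. This proves the first claim.

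The second claim follows from $|q(v)|\le\deg v\le m(z)$.

Chernoff bounds and the Mecke formula show that $z$ is irregular with probability at most $\lambda^Ce^{-c\lambda}$. The third claim follows by Cauchy–Schwarz. □

### 5.2 The Excess at Every Scale

A *scale* is a power of two $r$ with $1\le r\le M$. Put
$$s=\lambda r,\qquad\beta=\frac1{d+2},\qquad\alpha=\frac\beta4,\qquad Q(z)=\sum_{v\in z}q(v).$$

**Proposition 4.** *There are random variables $Y_r(z)\ge0$, with $Y_1(z)\ge I(z)$, that have the following properties.*

(a) *$Y_r(z)$ is determined by the points in $N_{s^2}(z)$, and $\|Y_r(z)\|_p\le C_ps^{-2\alpha}$ for all $p\ge1$.*

(b) *Put $\xi(z)=\sum_rY_r(z)$. For every function $u$ on the cells,*
$$\Big|\sum_zQ(z)u(z)\Big|\le\lambda^2\sum_z\xi(z)\sum_{i=1}^d|u(z+e_i)-u(z)|.$$

**Proof.** Let $B=y+[0,r)^d$ be a box of cells and let $R=\lceil rs^\beta\rceil$. Let $U$ be the set of cells within distance $R$ of $B$, which may be the whole torus. Identifying sets of cells with their points, define
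$$Z_B=\sum_{v\in B}q(v),\qquad Z_B^\pm=\sum_{v\in B}\big(\tfrac12\deg v-\ell_U^\mp(v)\big).$$
Then $Z_B^-\le Z_B\le Z_B^+$. The two bounds depend only on the points within $R+b$ cells of $B$.

*Means.* Translation invariance and $\sum_vq(v)=0$ give $\mathbb EZ_B=0$. If $U$ is the whole torus, then $Z_B^\pm=Z_B$.

Otherwise, fix a cell $z\in B$. Every cube $U'$ of $R^d$ cells that contains $z$ lies in $U$. Apply Proposition 1(d) and average over these $R^d$ cubes. By translation invariance,
$$\mathbb E\sum_{v\in z}(\ell_U^+-\ell_U^-)(v)\le R^{-d}\,\mathbb E\,w(U',V\setminus U')\le C\lambda^2/R.$$
In both cases, $|\mathbb EZ_B^\pm|\le C\lambda^2r^d/R$.

*Fluctuations.* Insert a point $x$. No load of $\mathbf G_U^\pm$ decreases, and the total load increases by at most $\deg x$. So $\sum_B\ell_U^\pm$ increases by an amount in $[0,\deg x]$. The same is true of $\frac12\sum_B\deg v$. Hence $Z_B^\pm$ changes by at most $\deg x$.

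Divide the cells on which $Z_B^\pm$ depends into at most $C\lambda R^d$ parts, each of volume at most $1/\lambda$. Emptying a part of a cell $z$ changes $Z_B^\pm$ by at most $m(z)$ times the number of points in that part. This product has $L^p$ norm at most $C_p\lambda$. Therefore, revealing the parts one at a time gives martingale differences $D_i$ with $\|D_i\|_p\le C_p\lambda$.

For $p\ge2$, Burkholder's inequality [23] gives $\|\sum D_i\|_p\le C_p(\sum\|D_i\|_p^2)^{1/2}$. Combining this with the bound on the means,
$$\frac{\|Z_B^\pm\|_p}{\lambda^2r^{d-1}}\le C\frac rR+C_p\lambda^{-1/2}R^{d/2}r^{1-d}\le Cs^{-\beta}+C_ps^{-1/2+\beta d/2}\le C_ps^{-\beta}.\tag2$$
The second inequality uses $r^{1-d/2}\le r^{-1/2}$. This is where $d\ge3$ is needed.

Define
$$Y_r(z)=\mathbf 1_{\{r=1\}}I(z)+\lambda^{-2}r^{1-d}\max\big\{|Z^\pm_{y+[0,r)^d}|:y\in N_r(z)\big\}.$$
The range claimed in (a) holds for large $\lambda$. The maximum is over at most $Cr^d$ variables, so it costs a factor $Cr^{d/p}$ in $L^p$. This factor is at most $Cs^{\beta/2}$ when $p\ge2d/\beta$. Thus (2) and Proposition 3 give (a) for large $p$, and hence for all $p$.

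*Summation by parts.* Let $Q_r(y)=r^{-d}Z_{y+[0,r)^d}$. Then $Q_1=Q$, and $r|Q_r(y)|\le\lambda^2Y_r(z)$ for $y\in N_r(z)$.

If $2r\le M$, then $Q_{2r}(y)$ is the average of $Q_r(y+x)$ over $x\in\{0,r\}^d$. At the largest scale, put $Q_{2r}=0$, which is the average over all $x\in\mathbb Z_M^d$. In both cases we may take $|x|_\infty\le r$. So $\sum_y(Q_r-Q_{2r})(y)u(y)$ is an average of sums
$$\sum_yQ_r(y)\big(u(y)-u(y-x)\big).$$
Join $y$ to $y-x$ by changing one coordinate at a time. A lattice edge $\{z,z+e_i\}$ is used by at most $r$ starting points $y$, all in $N_r(z)$. Each sum is therefore at most $\lambda^2\sum_{z,i}Y_r(z)|u(z+e_i)-u(z)|$ in absolute value. Summing over the scales proves (b). □

### 5.3 Contours of a Closed Set

Fix a closed set $S$, and label the points by $f=\mathbf 1_S$. Give each cell the label of one of its points, or the label $0$ if it is empty.

**Definition 3.** *An **animal** is a nonempty set of cells that is connected by steps of length at most $2b$. A cell $z$ is **mixed** if $f$ is not constant on the cells of $N_b(z)$ and their points. A **contour** is a maximal animal of mixed cells. It is **small** if its diameter is less than $M/4$, and **large** otherwise.*

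A *group* is either one small contour or the union of all large contours. The *hull* of a small contour of diameter $\delta$ is $N_\delta(z_0)$, where $z_0$ is a fixed cell of the contour.

A *link* is an edge of the graph, a pair of cells sharing a face, or a point paired with its cell. For a group $\Gamma$ and a link $xy$, put $\omega_\Gamma(x,y)=f(x)-f(y)$ if $x$ lies in $\Gamma$, and put $\omega_\Gamma(x,y)=0$ otherwise.

**Proposition 5.** *For every group $\Gamma$, there is a function $u_\Gamma$ on cells and points such that $u_\Gamma(x)-u_\Gamma(y)=\omega_\Gamma(x,y)$ on all links. For a small contour $\gamma$, the function $u_\gamma$ vanishes outside the hull. If there is no large contour, then $f-\sum_\gamma u_\gamma$ is constant.*

**Proof.** Consider a box of cells of diameter at most $b$, together with its points. If $f$ is not constant there, then all cells of the box are mixed and lie in one contour. Hence, throughout the box, $\omega_\Gamma$ is either the increment of $f$ or zero. Every link lies in such a box. It follows that $\omega_\Gamma$ is antisymmetric and sums to zero around every lattice square.

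Let $\gamma$ be small. Lift its hull to $\mathbb Z^d$ and extend $\omega_\gamma$ by zero. The extension sums to zero around every square, so it is the increment of a function on $\mathbb Z^d$. The complement of the hull is connected, so this function is constant there. Normalize the constant to zero and transfer the function back to the torus.

For a point $v$ in a cell $z$, put $u_\gamma(v)=u_\gamma(z)+\omega_\gamma(v,z)$. The required identity for a graph edge follows by summing along a path of links in the smallest box containing its two cells.

For the remaining group, take $f-\sum_{\gamma\text{ small}}u_\gamma$. If that group is empty, this function has zero increments and is constant. □

Write $\xi(\Gamma)=\sum_{z\in\Gamma}\xi(z)$.

**Proposition 6.** *There is $c_2>0$ such that $\xi(\Gamma)\ge c_2|\Gamma|$ for every group of every closed set.*

**Proof.** Let $W$ be the weight of the edges that leave $S$ and have their ends in $\Gamma$. These edges are saturated, so (1) gives
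$$\tfrac12W=\sum_vq(v)u_\Gamma(v)=\sum_zQ(z)u_\Gamma(z)+\sum_{z\in\Gamma}\sum_{v\in z}q(v)\big(f(v)-f(z)\big).$$
By Propositions 3 and 4,
$$\tfrac12W\le\lambda^2\big((d+1)\xi(\Gamma)+4\eta\nu|\Gamma|\big).\tag3$$

Now let $z\in\Gamma$ be regular. We claim that the edges leaving $S$ within $N_{2b}(z)$ weigh at least $w_0\zeta^2\mu^2$.

This is clear if some cell there holds at least $\zeta\mu$ points of each label. Otherwise, every cell has a dominant label, carried by more than $\mu/4$ of its points, and fewer than $\zeta\mu$ points of the other label. The claim is again clear if two cells sharing a face have different dominant labels.

In the remaining case, all cells of $N_{2b}(z)$ have the same dominant label. Since $z$ is mixed and none of these cells is empty, some point $v$ in $N_b(z)$ has the other label. Its edges to points of its own label weigh at most $(4b+1)^d\zeta\mu\le\nu\lambda/8$. All its other edges are saturated in the same direction. Therefore
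$$|q(v)|\ge\tfrac12\deg v-\nu\lambda/8\ge\nu\lambda/4,$$
which contradicts Proposition 3. This proves the claim.

The edges in the claim have their ends in mixed cells within distance $2b$ of $z$, hence in $\Gamma$. Each edge is counted for at most $(4b+1)^d$ cells $z$. Also, $\mu^2\ge\lambda^2(16d)^{-d}$, and at most $\xi(\Gamma)$ cells of $\Gamma$ are irregular. Thus
$$\tfrac12W\ge c_1\lambda^2\big(|\Gamma|-\xi(\Gamma)\big).$$
Comparing this with (3), and using $4\eta\nu\le c_1/2$, gives the result with $c_2=c_1/(2(d+1+c_1))$. □

### 5.4 Heavy Animals Are Rare

**Definition 4.** *Let $c_3=c_2/(4b+1)$. An animal $\gamma$ is **heavy** if $\xi(\gamma)\ge c_3|\gamma|$. A cell is **clean** if it lies in no heavy animal.*

These notions do not depend on a closed set, so they control all cuts of DSP at once.

**Proposition 7.** *If $\lambda\ge\lambda_0$, then for all $A,N\ge1$, a given cell lies in a heavy animal of at least $N$ cells with probability at most $C_A(\lambda N)^{-A}$. Moreover, w.h.p. at most $C_A\lambda^{-A}n$ points lie in cells that are not clean.*

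**Proof.** For a scale $r$ and an integer $j\ge0$, put $h=2^js$. Call a cell $y$ *$(r,j)$-marked* if $Y_r(y)>2^js^{-\alpha}$. By Proposition 4(a) and Markov's inequality, this has probability at most $C_Ah^{-A}$ for every $A$.

Suppose that, for all $r$ and $j$, an animal $\gamma$ has at most $4^{-j}|\gamma|$ cells that are $(r,j)$-marked. Then
$$\xi(\gamma)\le|\gamma|\sum_rs^{-\alpha}\Big(1+\sum_{j\ge0}2^{j+1}4^{-j}\Big)\le C\lambda^{-\alpha}|\gamma|<c_3|\gamma|.$$
So a heavy animal $\gamma\ni z$ has more than $4^{-j}|\gamma|$ marked cells for some $(r,j)$.

Since $4^j(4s^2+1)^d\le h^{3d}$, we can greedily choose $i=\lceil|\gamma|/h^{3d}\rceil$ of these cells at mutual distances greater than $2s^2$. Walk around a spanning tree of $\gamma$, starting from $y_0=z$. This orders the chosen cells as $y_1,\dots,y_i$ with
$$\sum_{l=1}^i\operatorname{dist}(y_{l-1},y_l)\le4b|\gamma|\le4bh^{3d}i.$$
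Let $E_{r,j,i}(z)$ be the event that some $i$ marked cells satisfy this separation condition and the outer bound on the sum. The number of candidate sequences is at most
$$e^i\Big(\sum_{x\in\mathbb Z^d}e^{-|x|_\infty/(4bh^{3d})}\Big)^i\le(Ch^{3d^2})^i.$$
Marks at separated cells are independent. Hence $\mathbb P(E_{r,j,i}(z))\le\pi_{r,j}^i$, where $\pi_{r,j}$ can be chosen independently of $L$ with $\pi_{r,j}\le C_Ah^{-A}$ for every $A$. For $\lambda\ge\lambda_0$, we have $\pi_{r,j}\le1/4$ for all $r,j$.

If $|\gamma|\ge N$, then $i\ge N/h^{3d}$. The probability in the first assertion is therefore at most
$$\sum_{r,j}6\,\pi_{r,j}\,4^{-N/h^{3d}}\le C_AN^{-A}\sum_{r,j}\pi_{r,j}h^{3dA}\le C_A(\lambda N)^{-A}.$$

For the second assertion, let $T_{r,j,i}$ count the points in cells $z$ for which $E_{r,j,i}(z)$ occurs. Cauchy–Schwarz gives $\mathbb ET_{r,j,i}\le Cn\pi_{r,j}^{i/2}$, and $\sum_{r,j,i}\pi_{r,j}^{i/2}\le C_A\lambda^{-A}$.

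For fixed $(r,j,i)$, the contributions of the cells have bounded variance and bounded range of dependence. Thus $T_{r,j,i}-\mathbb ET_{r,j,i}=o(n)$ in probability. Apply this to finitely many terms of the series, and apply Markov's inequality to its tail. □

### 5.5 Proof of Theorem 1

Let $S$ be any closed set. If $S$ has a large contour, then by Proposition 6 some large contour $\gamma$ satisfies $\xi(\gamma)\ge c_2|\gamma|$. Since $M/4\le2b|\gamma|$, any cell can be attached to $\gamma$ by adding at most $4b|\gamma|$ cells. The resulting animal is heavy, so no cell is clean.

In the same way, every cell in the hull of a small contour can be attached to it to form a heavy animal. So no hull contains a clean cell.

By Proposition 5, $\mathbf 1_S$ is therefore constant on the points of clean cells. This holds for every closed set, and closed sets separate pieces. Hence all points of clean cells lie in one piece $P_0$. Part 1 follows from Proposition 7, after enlarging $\lambda_0$ so that $C_1/\lambda_0\le1/4$.

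For part 2, fix $\varepsilon'>0$. By Proposition 7 and a union bound, w.h.p. every heavy animal has fewer than $L^{\varepsilon'}$ cells. Also, w.h.p. some clean cell contains a point, and no cell holds more than $\log L$ points.

Let $P\ne P_0$ be a piece, and separate it from $P_0$ by a closed union of pieces. This set has no large contour, and all its functions $u_\gamma$ vanish on clean cells and their points. By Proposition 5, some $u_\gamma$ is nonzero at a vertex of $P$.

Since $P$ is connected and $f$ is constant on it, $u_\gamma$ is constant on $P$. Thus $P$ lies in the hull of $\gamma$. The contour $\gamma$ is heavy, so $|P|\le CL^{d\varepsilon'}\log L$. Taking $\varepsilon'<\varepsilon$ finishes the proof. □

## 6 No Giant Piece in the Plane

**Theorem 2.** *Let $d\le2$, let $K$ be non-degenerate, and fix any $\lambda>0$. For every $\varepsilon>0$, w.h.p. every layer of positive load, and every piece, has at most $\varepsilon n$ vertices.*

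We work first with a Poisson process $X$ on $\mathbb R^d$ and a fixed level $t>0$. The aim is to show that a point inserted into $X$ almost surely does not have load $t$.

### 6.1 The Value of a New Point

Let $U$ be a cube. For $S\subseteq X\cap U$, let $H_U^\pm(S)$ be the weight inside $S$ in $\mathbf G^\pm_{X\cap U}$, minus $t|S|$. Put $F_U^\pm=\max H_U^\pm$. For a location $x\in U$, define
$$\psi_U^-(x)=\max_S\big(H_U^-(S)+w(x,S)\big)-F_U^-,$$
$$\psi_U^+(x)=\max_S\big(H_U^+(S)+w(x,S)\big)+w(x,X\setminus U)-F_U^+.$$
Separating the sets that contain $x$ from those that do not gives
$$F_U^\pm(X\cup\{x\})-F_U^\pm(X)=(\psi_U^\pm(x)-t)_+.\tag4$$

These quantities are monotone in $U$. To see this, restrict $X$ to a finite set $X_0$ containing all points within distance $1$ of the cubes being compared. Put $H(S)=w(\mathbf G_S)-t|S|$ and
$$\psi[A,B]=\max_{A\subseteq S\subseteq B}\big(H(S)+w(x,S)\big)-\max_{A\subseteq S\subseteq B}H(S).$$
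Suppose $A\subseteq A'$ and $B\subseteq B'$. Let $S$ attain the first maximum for $[A,B]$, and let $S'$ attain the second for $[A',B']$. Supermodularity of $H$ gives
$$\psi[A',B']\ge H(S\cup S')+w(x,S)-H(S')\ge H(S)+w(x,S)-H(S\cap S')\ge\psi[A,B].$$

Now $\psi_U^-=\psi[\emptyset,X\cap U]$ and $\psi_U^+=\psi[X_0\setminus U,X_0]$. As $U\uparrow\mathbb R^d$, it follows that $\psi_U^-\uparrow\psi^-$ and $\psi_U^+\downarrow\psi^+$. The limits are stationary and satisfy $0\le\psi^-(x)\le\psi^+(x)\le w(x,X)$.

**Proposition 8.** *If $d\le2$, then $(\psi^+(0)-t)_+=(\psi^-(0)-t)_+$ almost surely.*

**Proof.** Put $\varphi(x)=(\psi^+(x)-t)_+-(\psi^-(x)-t)_+\ge0$, and suppose that $\delta=\mathbb E\varphi(0)>0$.

Fix $A>0$, and let $U=[0,R]^d$ with $R\ge\max\{1,A\}$. For $\lambda\le\tau\le\lambda+A/R$, let $\mathbb P_\tau$ have intensity $\tau$ in $U$ and $\lambda$ outside. Its density with respect to $\mathbb P$ has second moment
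$$\exp\big(R^d(\tau-\lambda)^2/\lambda\big)\le e^{A^2/\lambda},$$
because $d\le2$.

By the ergodic theorem, the event $\int_U\varphi<\delta R^d/2$ has $\mathbb P$-probability tending to zero as $R\to\infty$. By Cauchy–Schwarz, the same holds under $\mathbb P_\tau$, uniformly in $\tau$.

Let $\Delta=F_U^+-F_U^-\ge0$. The perturbation formula and (4) give, for large $R$,
$$\frac{d}{d\tau}\mathbb E_\tau\Delta=\int_U\mathbb E_\tau\big[\Delta(X\cup\{x\})-\Delta(X)\big]\,dx\ge\mathbb E_\tau\int_U\varphi\ge\frac{\delta R^d}4.$$
At $\tau=\lambda+A/R$, we obtain $\mathbb E_\tau\Delta\ge A\delta R^{d-1}/4$.

On the other hand, $\Delta\le w(X\cap U,X\setminus U)$. So $\mathbb E_\tau\Delta\le C(\lambda+1)^2R^{d-1}$, with $C$ independent of $A$. For large $A$ this is a contradiction. □

**Proposition 9.** *If $K$ is non-degenerate, then $\mathbb P(\psi^+(0)=t)=0$.*

**Proof.** Fix $X$, and let $x$ range over a unit cube. Let $Y$ be the finite set of points of $X$ within distance $1$ of that cube. For large $U$,
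$$\psi_U^+(x)=\max_{T\subseteq Y}\big(w(x,T)-c_U(T)\big),$$
where $c_U(T)=F_U^+-\max\{H_U^+(S):S\cap Y=T\}\ge0$ does not depend on $x$.

Along a subsequence of cubes, each $c_U(T)$ converges to some $c(T)\in[0,\infty]$. If $\psi^+(x)=t$, then $w(x,T)=t+c(T)>0$ for one of the finitely many sets $T$. By non-degeneracy, such $x$ form a null set. Fubini's theorem and stationarity complete the proof. □

### 6.2 Proof of Theorem 2

By Propositions 8 and 9, almost surely either $\psi^-(0)>t$ or $\psi^+(0)<t$. Consider the graph on $X\cup\{0\}$ and a sufficiently large cube $U$ centered at $0$.

In the first case, every maximizer of $H_U^-$ contains $0$, so $\ell_U^-(0)>t$ by Proposition 1(b). In the second case, no maximizer of $H_U^+$ contains $0$, so $\ell_U^+(0)<t$.

For each $t>0$, we can therefore choose a fixed cube $U$ and an open interval $I_t\ni t$ such that
$$\mathbb P\big([\ell_U^-(0),\ell_U^+(0)]\cap I_t\ne\emptyset\big)\le\varepsilon/2.$$
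This event is local. By Proposition 1(d), its translate occurs at every vertex of the noise graph whose load lies in $I_t$. The Mecke formula and Chebyshev's inequality show that w.h.p. there are at most $\varepsilon n$ such vertices.

The total load is the total weight, which is w.h.p. at most $\nu\lambda n$. So at most $\varepsilon n$ vertices have load above $\nu\lambda/\varepsilon$. By Proposition 1(c), every non-isolated vertex has load at least $w_0/2$.

Finitely many intervals $I_t$ cover $[w_0/2,\nu\lambda/\varepsilon]$. This bounds the size of every layer of positive load. The layer of load zero consists of isolated vertices, and its pieces are singletons. □

## 7 Relation to Densest $k$-Subgraph

The *critical $k$-set* $\kappa(\mathbf G)$ consists of the sizes of the sets $V_1\cup\dots\cup V_{i-1}\cup U$, where $U$ is a nonempty union of pieces of $V_i$. Each such set induces a densest $k$-subgraph for its size [1, Theorem 9].

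**Theorem 3.** *Let $\mathbf G$ be the noise graph, and fix $\varepsilon>0$.*

1. *Under the assumptions of Theorem 2, w.h.p. every $k\le|V|$ lies within $\varepsilon n$ of $\kappa(\mathbf G)$.*
2. *Let $d\ge3$, let $K$ be any kernel, and fix $\lambda$ sufficiently large in terms of $d$, $K$ and $\varepsilon$. Then w.h.p. $\kappa(\mathbf G)\subseteq[1,\varepsilon n]\cup[\,|V|-\varepsilon n,|V|\,]$.*

**Proof.** Adding the pieces in order passes through critical sizes only. By Theorem 2, each step has size at most $\varepsilon n$, which gives part 1.

Every critical size is the size of a union of pieces. Such a union either contains the giant piece of Theorem 1 or is disjoint from it. This gives part 2. □

The dense critical sets found on the sparse networks of [1] are therefore not a consequence of sparsity. Uniform noise in three dimensions can give a graph of constant mean degree in which an arbitrarily small fraction of the sizes is critical.

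## 8 Strengths and Limitations

The giant piece is w.h.p. not the core subgraph. Its load is at most the total weight divided by its size, and so stays bounded. The most crowded cell, however, contains a clique whose density tends to infinity. The phenomenon thus concerns the whole ordered partition and is not seen by the densest subgraph alone.

Some lower bound on $\lambda$ is necessary in Theorem 1. Below the percolation threshold, even the connected components are small [24]. Our $\lambda_0$ is not optimized, and we do not prove that the transition in $\lambda$ is sharp.

Theorem 2 gives no rate. It also excludes the unweighted planar graph, for which distant pieces can have equal loads. We do not know whether such ties can join into a giant piece. Kernels of infinite range, domains with boundary and hyperedges of higher degree are not covered.

If the intensity is allowed to grow, the analogy with [25], [26] suggests that a giant piece appears in the plane when $\lambda$ has order $(\log n)^{3/2}$. This is a conjecture, and we do not prove it.

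## 9 Conclusion

For truncated Gaussian affinity graphs of Poisson noise on a torus, the behavior of DSP changes between dimensions two and three. In the plane, the noise is broken into sublinear pieces at every fixed intensity. In dimension three and above, at large fixed intensity, DSP returns most of the noise as one subgraph and every other subgraph has size $n^{o(1)}$.
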